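\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Blow-Up of the Optimal Map at Corners]{Direction and Rate of Blow-Up at Corners for Optimal Transport Maps onto a Log-Concave Measure with Unbounded Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Brenier map $T$ from a convex body onto a measure supported on all of $\R^n$ blows up along the outer normal when the boundary is smooth and strictly convex. We determine what happens at a vertex $x_0$, where there is an open cone of normals. For a log-concave target with density $\exp(-(1+o(1))\Vert y\Vert^p)$, and a source density that is continuous at $x_0$, we prove that
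\[
T(x)=\bigl(n\log(1/|x-x_0|)\bigr)^{1/p}\,(z+o(1))
\]
as $x\to x_0$ nontangentially. Here $z$ is the vector with $\Vert z\Vert=1$ that cuts the smallest cap off the tangent cone. On the faces of a polytope the analogous law holds in the mean, and almost everywhere under H\"older-type assumptions. For a Gaussian target and a rectangular source, $z$ is given by a diagonal scaling of the precision matrix. The law can fail if the source density is only bounded above and below. As an application, we obtain a lower bound on the uniform error of every cutoff approximation of the target.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:introduction}
This manuscript concerns the optimal map, for the squared distance cost, from a convex body onto a log-concave measure supported on all of $\R^n$. We find the direction and the rate at which this map tends to infinity at the corners of the body.

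\subsection{The Monge Problem with an Unbounded Target}

Let $\mu$ be a probability measure with density $f_\mu$ on a convex body $\Omega\subset\R^n$, and let $\nu$ be a probability measure with a positive density on $\R^n$. The Monge problem for the cost $|x-y|^2$ is solved by the gradient $T=\nabla\phi$ of a convex function, see Brenier~\cite{brenier}. This map is locally bounded inside $\Omega$, so the tails of $\nu$ come from points near $\partial\Omega$. The blow-up of $T$ therefore determines which part of $\Omega$ loses its destination when the target is cut off for computation. When $\mu$ is uniform on a cube, it also describes the extreme values of the multivariate quantile function of $\nu$, see Chernozhukov, Galichon, Hallin and Henry~\cite{CGHH}.

In a study of the cutoff approximation, Turnquist~\cite[Section 4.5]{turnquist} shows that $|T|\to\infty$ at the boundary, with $T/|T|$ tending to the outer normal, if that normal is unique and the Gauss map is injective. The same paper treats rectangular domains, with computation in mind, and these fall outside the statement. At a corner, the monotonicity of $T$ only confines the limiting directions to the normal cone. We ask: \emph{which normal does the optimal map choose at a corner?}

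\subsection{The Corner Problem and the Smallest Cap}

For targets with polynomial tails there may be no answer, because the direction can depend on the angle of approach (Proposition~\ref{prop:product}). For a large class of log-concave targets, a single direction is selected, and it can be computed without solving the transport problem.

Suppose that $\nu$ has density $e^{-V}$, where $V$ is convex and $V(y)=(1+o(1))\Vert y\Vert^p$ for a possibly asymmetric norm $\Vert\cdot\Vert$. Let $x_0$ be a vertex of $\Omega$, with tangent cone $\mathcal C$, at which $f_\mu$ is continuous. Our main result, Theorem~\ref{thm:vertex}, states that
\begin{equation}\label{eq:intro}
\frac{T(x)}{\bigl(n\log\frac1{|x-x_0|}\bigr)^{1/p}}\longrightarrow
z:=\operatorname*{argmin}_{\Vert\xi\Vert\le1}\ \operatorname{vol}\{X\in\mathcal C:\xi\cdot X>-1\}
\end{equation}
as $x\to x_0$ nontangentially. The cone need not be polyhedral, and the norm need not be smooth or strictly convex. Theorem~\ref{thm:face} gives the corresponding statement on the faces of a polytope, with $n$ replaced by the codimension.

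For example, let $\mu$ be uniform on $[0,1]^n$ and let $\nu$ be Gaussian with covariance $\Sigma$. At $x_0=(1,\dots,1)$ we obtain
\[
T(x)=\sqrt{2\log(1/|x-x_0|)}\;(w+o(1)),\qquad w_i>0,\quad w_i(\Sigma^{-1}w)_i=1\quad(1\le i\le n).
\]

The proof compares two estimates. The mass of a small cap limits how large $T$ can be on it. An integration by parts bounds the inverse Hessian of $\phi$ on the cap, and by the Cauchy--Schwarz inequality this forces $T$ to grow along rays into the corner. For the cap with normal $z$, the two estimates have the same constant. The Cauchy--Schwarz inequality is then asymptotically an equality, and this gives~\eqref{eq:intro}.

\subsection{Discussion on Boundary Behavior and Toric Geometry}

Berman and Berndtsson~\cite{BB} showed that $\phi$ is H\"older continuous on $\Omega$ when $\nu$ has more than $n$ moments. Nie~\cite{nie} studies whether solutions of Monge-Amp\`ere equations have finite or infinite slope along flat pieces of the boundary. De Valk and Segers~\cite{dVS} describe the tails of optimal plans between two regularly varying measures. For bounded convex source and target, Collins and Tong~\cite{CT} analyze blow-ups at boundary points through a monotonicity formula. That formula suggested our pairing of the Hessian and its inverse along the dilation field.

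The closest earlier work is in toric K\"ahler geometry, where the target has exponential tails of a special form. For a smooth metric on a toric manifold, the polytope is simple and the blow-up of $T$ can be read off from Guillemin's boundary conditions~\cite{guillemin}. When the source is Lebesgue measure on a cone and $V$ is linear, the self-similar solutions are Calabi--Yau cone metrics. Martelli, Sparks and Yau~\cite{MSY} discovered that the Reeb vector of such a metric minimizes the volume of a cap, over a hyperplane. For existence, see Futaki, Ono and Wang~\cite{FOW} and Berman~\cite{berman}. For the role of volume minimization in the study of tangent cones of singular K\"ahler--Einstein metrics, see Donaldson and Sun~\cite{DS} and Li~\cite{li}.

The functional in~\eqref{eq:intro} is thus the one from~\cite{MSY}. Our contribution is to show that, with the hyperplane replaced by the unit ball of $\Vert\cdot\Vert$, it governs the optimal map for every convex cone, every norm and every $p\ge1$. To our knowledge this is new already for a square and a correlated Gaussian. The proof uses neither complex geometry nor regularity theory for the Monge-Amp\`ere equation.

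\subsection{Outline of Manuscript}

Section~\ref{sec:definitions} fixes the hypotheses and defines the vector $z$. Section~\ref{sec:explicit} treats explicitly solvable cases, which also explain the hypotheses. Section~\ref{sec:general} contains the main results and their proofs. Section~\ref{sec:cutoff} applies them to the cutoff approximation, and Section~\ref{sec:conclusion} records what remains open.

\section{Definitions and Discussion}\label{sec:definitions}

\subsection{Assumptions on the Measures}

The following is assumed throughout, except in Proposition~\ref{prop:product}.

\begin{hypothesis}\label{hyp:main}
The set $\Omega\subset\R^n$ is compact and convex with nonempty interior, and $f_\mu$ lies between two positive constants on $\Omega$. The target has density $e^{-V}$, where $V:\R^n\to\R$ is convex and
\[
V(y)=(1+o(1))\Vert y\Vert^p\qquad\text{as }|y|\to\infty.
\]
Here $1\le p<\infty$ and $\Vert y\Vert=\inf\{s>0:y\in sK\}$, for a compact convex set $K$ with $0\in\inter K$.
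\end{hypothesis}

The Euclidean norm is written $|\cdot|$. Some statements use a quantitative version of Hypothesis~\ref{hyp:main}.

\begin{hypothesis}\label{hyp:rate}
In addition, $\Omega$ is a polytope, $f_\mu$ is H\"older continuous on $\Omega$, and $V(y)=\Vert y\Vert^p+O(|y|^{p-\gamma_0})$ at infinity for some $\gamma_0\in(0,1]$.
\end{hypothesis}

Every nondegenerate Gaussian satisfies both conditions on $V$, with $p=2$.

\subsection{Theoretical Background}

Hessians of convex functions are understood in the sense of Aleksandrov, that is, as almost-everywhere derivatives of the subdifferential.

\begin{theorem}[Brenier~\cite{brenier}; McCann~{\cite[Section 4 and Appendix]{mccann}}]\label{thm:brenier}
There is a convex function $\phi$, finite on $\inter\Omega$ and equal to $+\infty$ outside $\Omega$, such that $T=\nabla\phi$ is the optimal map from $\mu$ to $\nu$. Let $\psi$ be its Legendre transform. For almost every $x\in\Omega$, the matrix $D^2\phi(x)$ is positive definite, $\nabla\psi(T(x))=x$, and $D^2\psi(T(x))=(D^2\phi(x))^{-1}$.
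\end{theorem}

All moments of $\nu$ are finite, so $\nabla\phi\in L^q(\Omega)$ for every $q<\infty$. By Morrey's inequality, $\phi$ is bounded and may be taken continuous on $\Omega$, as in~\cite{BB}. For $x\in\inter\Omega$, the symbol $T(x)$ stands for an arbitrary element of $\partial\phi(x)$. Our pointwise statements hold for every such choice.

\subsection{Normal Cones and Caps}

\begin{definition}\label{def:cones}
The normal cone at $x_0\in\partial\Omega$ is
\[
N=\{\xi\in\R^n:\xi\cdot(x-x_0)\le0\text{ for all }x\in\Omega\}.
\]
We set $E=\operatorname{span}N$, $m=\dim E$, and
\[
N^*=\{\theta\in E:\xi\cdot\theta>0\text{ for all }\xi\in N\setminus\{0\}\},\qquad
P_\xi=\{\theta\in N^*:\xi\cdot\theta<1\}.
\]
We call $x_0$ a vertex if $m=n$. We say that $x\to x_0$ nontangentially if $x\in\inter\Omega$ and $\dist(x,\partial\Omega)\ge c|x-x_0|$ for a fixed $c>0$.
\end{definition}

The cone $N^*$ is nonempty and open in $E$, and the interior of the tangent cone at $x_0$ is $E^\perp-N^*$. We write $|P_\xi|$ for the $m$-dimensional volume of the cap $P_\xi$. The following lemma is standard, compare~\cite{MSY}.

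\begin{lemma}\label{lemma:z}
The function $\xi\mapsto|P_\xi|$ has a unique minimizer $z$ on $K\cap E$. It satisfies $z\in\relint N$ and $\Vert z\Vert=1$. The cap $P_z$ is bounded, and its barycenter $b$ satisfies
\begin{equation}\label{eq:barycenter}
b\cdot z=\kappa:=\frac m{m+1},\qquad b\cdot y\le\kappa\Vert y\Vert\quad\text{for all }y\in E.
\end{equation}
\end{lemma}

\begin{proof}
For $\xi\in E$ we have $m!\,|P_\xi|=\int_{N^*}e^{-\xi\cdot\theta}d\theta$. This is finite exactly when $\xi\in\relint N$, in which case $P_\xi$ is bounded. The integral is lower semicontinuous on $E$ by Fatou's lemma. On $\relint N$ it is smooth, strictly convex and homogeneous of degree $-m$. Hence the minimizer exists, is unique, and has $\Vert z\Vert=1$.

Since $|\{\theta\in P_z:z\cdot\theta<s\}|=s^m|P_z|$ for $0<s\le1$, we have $b\cdot z=\kappa$. The gradient of the integral at $z$ is
\[
-\int_{N^*}\theta\,e^{-z\cdot\theta}d\theta=-\int_0^\infty e^{-s}\int_{sP_z}\theta\,d\theta\,ds=-(m+1)!\,|P_z|\,b.
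\]
Minimality gives $b\cdot y\le b\cdot z$ for all $y\in K\cap E$, which is~\eqref{eq:barycenter}.
\end{proof}

We call $z$ the \emph{distinguished normal} at $x_0$. On a polytope, $N$ and $z$ are the same at all points in the relative interior of a face, and $m$ is the codimension of that face.

\section{Explicit Solutions for Rectangular Case}\label{sec:explicit}
Section~\ref{sec:product} contrasts light and heavy tails for product measures. Section~\ref{sec:discontinuous} shows that two-sided bounds on $f_\mu$ do not determine the direction of blow-up.

\subsection{Product Targets}\label{sec:product}

\begin{proposition}\label{prop:product}
Let $\mu$ be uniform on $[0,1]^n$. Let $\nu$ be a product of measures with finite variances and continuous, strictly increasing distribution functions $F_i$. Fix $\theta\in(0,\infty)^n$, put $x=(1,\dots,1)-r\theta$, and let $r\to0$.
\begin{enumerate}
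\item If $-\log(1-F_i(s))\sim c_is^p$ as $s\to\infty$, then $T_i(x)\sim(c_i^{-1}\log(1/r))^{1/p}$.
\item If $1-F_i(s)\sim s^{-q}$ as $s\to\infty$, then $T_i(x)\sim(r\theta_i)^{-1/q}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The map with components $F_i^{-1}(x_i)$ is the gradient of a convex function and pushes $\mu$ to $\nu$, so it equals $T$. Both claims follow from $1-F_i(T_i(x))=r\theta_i$.
\end{proof}

\begin{remark}
In case (2) every direction in the open normal cone occurs, however large $q$ is. Thus no finite number of moments can replace Hypothesis~\ref{hyp:main}. Case (1) agrees with~\eqref{eq:intro}. It also shows why the approach must be nontangential, since the direction changes if $1-x_1=r^2$ while $1-x_2=r$.
\end{remark}

\subsection{Discontinuous Source Densities Lead to Every Direction}\label{sec:discontinuous}

The next example adapts the cone potentials with prescribed Reeb vector from~\cite{MSY}.

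\begin{proposition}\label{prop:discontinuous}
Let $\nu$ have density $\frac14e^{-|y_1|-|y_2|}$, and let $\xi_1,\xi_2>0$ with $\xi_1+\xi_2=2$. There is a density $f_\mu$ on $[0,1]^2$, lying between two positive constants, such that $T(x)=-\xi\log(1/|x|)+O(1)$ as $x\to0$ nontangentially.
\end{proposition}

\begin{proof}
Put $S=x_1+x_2$ and $\Pi=x_1x_2(1-x_1)(1-x_2)$, and define
\[
\phi(x)=\sum_{i=1}^2\bigl[x_i\log x_i+(1-x_i)\log(1-x_i)\bigr]+(\xi\cdot x)\log(\xi\cdot x)-S\log S.
\]
Then $D^2\phi=M+\diag(1/(1-x_i))$, where
\[
M=\frac{x^\perp\otimes x^\perp}{x_1x_2S}+\frac{\xi\otimes\xi}{\xi\cdot x},\qquad x^\perp=(x_2,-x_1).
\]
Since $\xi\cdot x\asymp S$, we have $x_iM_{ii}\le C$ and $x_1x_2\det M=\xi\cdot x/S\asymp1$. Hence $M\asymp\diag(1/x_i)$ as quadratic forms. It follows that $\phi$ is strictly convex and $\det D^2\phi\asymp1/\Pi$.

Next, $\partial_i\phi=a_i-\log(1-x_i)+O(1)$, where $a_i=\log(x_i/S)+\xi_i\log S$. The function $a_i$ is bounded above, and it is bounded where $x_i\ge1/2$. Therefore $|\partial_i\phi|=-a_i-\log(1-x_i)+O(1)$. As $a_1+a_2=\log(x_1x_2)$, we get
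\[
|\partial_1\phi|+|\partial_2\phi|=-\log\Pi+O(1).
\]
Thus $\nabla\phi$ is a proper injective local diffeomorphism from $(0,1)^2$ to $\R^2$, and so it is onto. It is the optimal map for the source density $f_\mu=\frac14e^{-|\partial_1\phi|-|\partial_2\phi|}\det D^2\phi\asymp1$. Finally, $a_i=\xi_i\log|x|+O(1)$ along a nontangential approach to $0$.
\end{proof}

\section{Direction and Rate of Blow-Up for General Case}\label{sec:general}
Sections~\ref{sec:tails} and~\ref{sec:hessian} prove the two basic estimates, and Section~\ref{sec:caps} applies them to shrinking caps. Section~\ref{sec:matching} shows that they match. The main theorems follow in Section~\ref{sec:main}.

We write $\epsilon(t)$ for a positive nonincreasing function that tends to zero as $t\to\infty$ and may change from line to line. \emph{Under Hypothesis~\ref{hyp:rate}, the notation also asserts that $\epsilon(t)=O(t^{-\gamma})$ for some $\gamma>0$.} Both classes of functions are closed under sums, constant multiples, square roots, and substitutions $t\mapsto ct^\delta$ with $c,\delta>0$. All estimates are for large values of the argument.

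\subsection{Estimating the Tails of $\nu$}\label{sec:tails}

\begin{lemma}\label{lemma:tails}
If $\Vert\xi\Vert=1$ and $V$ is differentiable at $y$, then
\begin{equation}\label{eq:slope}
\xi\cdot\nabla V(y)\le(p+\epsilon(\lambda))\max\{\Vert y\Vert,\lambda\}^{p-1}.
\end{equation}
If $A\subset\Omega$ and $\mu(A)=e^{-u}$, then
\begin{equation}\label{eq:mass}
\fint_A\max\{\Vert T\Vert^p,u\}\,d\mu\le(1+\epsilon(u))\,u.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varrho=\max\{\Vert y\Vert,\lambda\}$. By hypothesis, $|V-\Vert\cdot\Vert^p|\le\epsilon(\lambda)\varrho^p$ on $2\varrho K$. Choose $s\ge0$ such that $y_1=y+s\xi$ has $\Vert y_1\Vert=\varrho$. For $0<\delta<1$, convexity gives
\[
\xi\cdot\nabla V(y)\le\frac{V(y_1+\delta\varrho\xi)-V(y_1)}{\delta\varrho}\le\frac{(1+\delta)^p-1+2\epsilon(\lambda)}{\delta}\,\varrho^{p-1}.
\]
Taking $\delta=\epsilon(\lambda)^{1/2}$ proves~\eqref{eq:slope}.

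Integrating $e^{-V}$ over the level sets of $\Vert\cdot\Vert$ gives $\nu(\Vert y\Vert^p>v)\le e^{-(1-\epsilon(v))v}$. Put $u_1=u/(1-\epsilon(u))$. Since $T_\#\mu=\nu$,
\[
\int_A\max\{\Vert T\Vert^p,u\}\,d\mu\le u_1e^{-u}+\int_{u_1}^\infty e^{-(1-\epsilon(u))v}dv=\frac{u+1}{1-\epsilon(u)}\,e^{-u}.\qedhere
\]
\end{proof}

\subsection{Estimating the Inverse Hessian}\label{sec:hessian}

The following integration by parts is a one-sided form of the identity behind the Stein kernels of Fathi~\cite{fathi}.

\begin{lemma}\label{lemma:parts}
Suppose that $\xi\ne0$ and $\xi\cdot x\le0$ on $\Omega$. For every $r>0$,
\[
\frac1r\int_{\{\xi\cdot x>-r\}}\xi\cdot(D^2\phi)^{-1}\xi\,d\mu\le\int_\Omega\Bigl(1+\frac{\xi\cdot x}r\Bigr)_+\,\xi\cdot\nabla V(T(x))\,d\mu(x).
\]
\end{lemma}

\begin{proof}
The function $\psi$ is finite and convex on $\R^n$, with subgradients in $\Omega$. On a line $s\mapsto y+s\xi$, the function $g=(1+r^{-1}\partial_\xi\psi)_+$, defined with the right derivative, is therefore nondecreasing with values in $[0,1]$. Its almost-everywhere derivative $g'$ satisfies $g'\,ds\le dg$. Since $e^{-V}$ vanishes at both ends of the line,
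\[
\int g'e^{-V}ds\le\int e^{-V}dg=\int g\,(\partial_\xi V)\,e^{-V}ds.
\]
We have $g'\ge0$, and $g'=r^{-1}\xi\cdot D^2\psi\,\xi$ almost everywhere on $\{\xi\cdot\nabla\psi>-r\}$. The function $|\nabla V|e^{-V}$ is integrable on $\R^n$ by~\eqref{eq:slope}. Now integrate over all lines parallel to $\xi$, and use $T_\#\mu=\nu$ and Theorem~\ref{thm:brenier}.
\end{proof}

\subsection{Rescaling the Caps}\label{sec:caps}

In Sections~\ref{sec:caps} and~\ref{sec:matching} we treat two cases together:
\begin{itemize}
\item[(V)] $F$ consists of a single vertex of $\Omega$;
\item[(F)] $\Omega$ is a polytope and $F$ is a face with $1\le\dim F\le n-1$.
\end{itemize}
We assume that $f_\mu:\Omega\to\R$ is continuous at every point of $F$. Translate $\Omega$ so that $0\in\relint F$, and let $N,E,m,z,b,\kappa$ be the objects attached to this point. Then $F$ spans $E^\perp$. We write $da$ for Lebesgue measure on $F$, which in case (V) means the unit point mass. Put $P=P_z$ and
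\[
\Lambda(s)=(ms)^{1/p},\qquad \Omega_s=\{x\in\Omega:z\cdot x>-e^{-s}\}.
\]
Every point of $\Omega_s$ has the form $a-e^{-s}\theta$ with $a\in E^\perp$ and $\theta\in\overline P$. In these coordinates we compare $\mu$ with the probability measure
\[
d\sigma=Z^{-1}f_\mu(a)\,da\,d\theta\quad\text{on }F\times P,\qquad Z=|P|\int_Ff_\mu\,da.
\]

\begin{lemma}\label{lemma:caps}
There are convex sets $F^s\subset F$ and open convex sets $P^s\subset P$, increasing to $\relint F$ and $P$ as $s\to\infty$, such that $D_s=F^s\times P^s$ has the following properties. First, $a-e^{-s}\theta\in\inter\Omega$ for $(a,\theta)\in D_s$. Second, $\sigma(D_s)\ge1-\epsilon(s)$ and $|\mu(\Omega_s)e^{ms}-Z|\le\epsilon(s)$. Third, for every measurable $h\ge0$,
\begin{equation}\label{eq:compare}
\int_{D_s}h(a-e^{-s}\theta)\,d\sigma\le(1+\epsilon(s))\fint_{\Omega_s}h\,d\mu.
\end{equation}
\end{lemma}

\begin{proof}
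In case (V), take $F^s=F$ and $P^s=\{\theta\in P:-e^{-s}\theta\in\inter\Omega\}$. These sets increase to $P$ by the definition of the tangent cone, and they equal $P$ for large $s$ if $\Omega$ is a polytope. Up to a null set, $\Omega_s=-e^{-s}P^s$.

In case (F), take $P^s=P$ and $F^s=\{a\in F:\dist(a,\partial F)>C_0e^{-s}\}$, where $\partial F$ is the relative boundary. Write $\Omega=\bigcap_j\{l_j\ge0\}$ with $l_j$ affine and nonconstant. If $l_j$ vanishes on $F$, it is positive on $E^\perp-N^*$. Otherwise $l_j\ge c\dist(\cdot,\partial F)$ on $F$. This gives the first property when $C_0$ is large. Moreover, $z$ exposes $F$, so $\dist(x,F)\le-Cz\cdot x$ at the vertices of $\Omega$, and by convexity on all of $\Omega$. Hence the part of $\Omega_s$ outside $F^s-e^{-s}P$ has volume $O(e^{-(m+1)s})$.

In both cases, the map $(a,\theta)\mapsto a-e^{-s}\theta$ has Jacobian $e^{-ms}$, and $|f_\mu(a-e^{-s}\theta)-f_\mu(a)|\le\epsilon(s)$ on $D_s$. Since $f_\mu$ is bounded above and below, the remaining properties follow.
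\end{proof}

For $(a,\theta)\in D_s$ and $x=a-e^{-s}\theta$, define
\[
T_s=T(x),\qquad\alpha_s=e^{-s}\,\theta\cdot D^2\phi(x)\,\theta,\qquad\beta_s=e^s\,z\cdot(D^2\phi(x))^{-1}z.
\]
The function $s\mapsto\theta\cdot T_s$ is nondecreasing by the convexity of $\phi$, and its derivative is $\alpha_s$ wherever $D^2\phi(x)$ exists. By Fubini's theorem, for $\tau<t$ and almost every point of $D_\tau$,
\begin{equation}\label{eq:growth}
\theta\cdot T_t\ge\theta\cdot T_\tau+\int_\tau^t\alpha_s\,ds.
\end{equation}
By the Cauchy--Schwarz inequality we also have, almost everywhere,
\begin{equation}\label{eq:CS}
\alpha_s>0,\qquad\alpha_s\beta_s\ge(z\cdot\theta)^2.
\end{equation}

\begin{lemma}\label{lemma:twobounds}
We have
\begin{equation}\label{eq:twobounds}
\int_{D_s}\Vert T_s\Vert\,d\sigma\le(1+\epsilon(s))\Lambda(s),\qquad
\int_{D_s}\beta_s\,d\sigma\le\frac{\kappa+\epsilon(s)}{\Lambda'(s)}.
\end{equation}
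\end{lemma}

\begin{proof}
Let $M=\max\{\Vert T\Vert/\Lambda(s),1\}$. Since $-\log\mu(\Omega_s)=ms+O(1)$, Inequality~\eqref{eq:mass} gives $\fint_{\Omega_s}M^p\,d\mu\le1+\epsilon(s)$. The first bound follows from $M\le M^p$ and~\eqref{eq:compare}.

Let $g(x)=1+e^sz\cdot x$, so that $0<g\le1$ on $\Omega_s$. Since $\int z\cdot\theta\,d\sigma=\kappa$, applying~\eqref{eq:compare} to $1-g$ gives
\[
\fint_{\Omega_s}g\,d\mu\le1-\kappa+\epsilon(s)=\frac\kappa m+\epsilon(s).
\]
Apply Lemma~\ref{lemma:parts} with $\xi=z$, and then~\eqref{eq:slope} with $\lambda=\Lambda(s)$. Using $gM^{p-1}\le g+M^p-1$, we obtain
\begin{align*}
e^s\fint_{\Omega_s}z\cdot(D^2\phi)^{-1}z\,d\mu&\le(p+\epsilon(s))\Lambda(s)^{p-1}\fint_{\Omega_s}gM^{p-1}d\mu\\
&\le(\kappa+\epsilon(s))\,\frac pm\,\Lambda(s)^{p-1}.
\end{align*}
Since $p\Lambda^{p-1}\Lambda'=m$, the second bound follows from~\eqref{eq:compare}.
\end{proof}

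\subsection{Matching the Two Estimates}\label{sec:matching}

So far we have used only that $z\in\relint N$ and $\Vert z\Vert=1$. The minimality of the cap enters in Part A of the next proof.

\begin{proposition}\label{prop:main}
For all compact sets $F_0\subset\relint F$ and $Q\subset N^*$,
\[
\int_{F_0}\ \sup_{\theta\in Q}\left|\frac{T(a-e^{-t}\theta)}{\Lambda(t)}-z\right|da\le\epsilon(t).
\]
\end{proposition}

\begin{proof}
Shifting $t$ by a constant rescales $Q$ and multiplies $\Lambda(t)$ by $1+O(1/t)$. We may therefore assume that $Q\subset P$. We may also assume that $Q$ has positive volume.

Put $\tau=\sqrt t$ and $D=D_\tau$, and abbreviate $\epsilon=\epsilon(t)$. Then $\Lambda(\tau)\le\epsilon\Lambda(t)$ and $\sigma(D)\ge1-\epsilon$, and the barycenter $b_\tau$ of $P^\tau$ satisfies $|b_\tau-b|\le\epsilon$. From~\eqref{eq:barycenter} and~\eqref{eq:twobounds},
\begin{equation}\label{eq:initial}
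\left|\int_Dz\cdot\theta\,d\sigma-\kappa\right|\le\epsilon,\qquad\int_D|\theta\cdot T_\tau|\,d\sigma\le\epsilon\Lambda(t).
\end{equation}

Part A) We bound the growth of $T$ from above. Write $T_t=T_t^E+T_t^\perp$ according to $\R^n=E\oplus E^\perp$. In case (V), $T_t^\perp=0$. In case (F), $T_t^\perp$ is a subgradient of the convex function $a\mapsto\phi(a-e^{-t}\theta)$ on $F^\tau$. This function has total variation at most $2\osc_\Omega\phi$ on each line, and $F^\tau$ contains a fixed neighborhood of $F_0$ in $F$. Hence
\begin{equation}\label{eq:tangential}
\int_D|T_t^\perp|\,d\sigma\le C,\qquad|T_t^\perp|\le C\quad\text{on }F_0\times Q.
\end{equation}
Define $G=z-T_t^E/\Lambda(t)$. By~\eqref{eq:barycenter},
\[
b\cdot G\ge\kappa\bigl(1-\Vert T_t^E\Vert/\Lambda(t)\bigr).
\]
Now~\eqref{eq:twobounds} and~\eqref{eq:tangential} give $\int_Db\cdot G\,d\sigma\ge-\epsilon$ and $\int_D|G|\,d\sigma\le C$. Thus $\int_Db_\tau\cdot G\,d\sigma\ge-\epsilon$ as well.

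For fixed $a\in F^\tau$, the vector $G(a,\theta)$ is a subgradient of the convex function
\[
u_a(\theta)=z\cdot\theta+e^t\phi(a-e^{-t}\theta)/\Lambda(t),\qquad\theta\in P^\tau.
\]
Let $g_a=G(a,b_\tau)$ and $\tilde u_a(\theta)=u_a(\theta)-u_a(b_\tau)-g_a\cdot(\theta-b_\tau)$. Convexity gives $0\le\tilde u_a\le(\theta-b_\tau)\cdot(G-g_a)$. The function $(\theta-b_\tau)\cdot g_a$ has mean zero on $P^\tau$, so
\begin{equation}\label{eq:upper}
0\le\int_D\tilde u_a(\theta)\,d\sigma\le\int_D(\theta-b_\tau)\cdot G\,d\sigma\le\int_D\theta\cdot G\,d\sigma+\epsilon.
\end{equation}
In particular, $\int_D\theta\cdot T_t\,d\sigma\le(\kappa+\epsilon)\Lambda(t)$. With~\eqref{eq:growth} and~\eqref{eq:initial}, this yields
\begin{equation}\label{eq:alpha}
\int_\tau^t\!\int_D\alpha_s\,d\sigma\,ds\le(\kappa+\epsilon)\Lambda(t).
\end{equation}

Part B) We identify $\alpha_s$. By~\eqref{eq:CS},
\[
\frac{(\alpha_s-\Lambda'(s)\,z\cdot\theta)^2}{\alpha_s}\le\alpha_s-2\Lambda'(s)\,z\cdot\theta+\Lambda'(s)^2\beta_s.
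\]
Integrate over $[\tau,t]\times D$, noting that $D\subset D_s$ for $s\ge\tau$. By~\eqref{eq:alpha}, \eqref{eq:initial} and~\eqref{eq:twobounds}, the integral of the right-hand side is at most
\[
(\kappa-2\kappa+\kappa+\epsilon)\Lambda(t)=\epsilon\Lambda(t).
\]
The Cauchy--Schwarz inequality and~\eqref{eq:alpha} then give
\begin{equation}\label{eq:L1}
\int_\tau^t\!\int_D|\alpha_s-\Lambda'(s)\,z\cdot\theta|\,d\sigma\,ds\le\epsilon\Lambda(t).
\end{equation}
By~\eqref{eq:growth}, almost everywhere on $D$,
\[
\Lambda(t)\,\theta\cdot G\le\Lambda(\tau)\,z\cdot\theta+|\theta\cdot T_\tau|+\int_\tau^t|\alpha_s-\Lambda'(s)\,z\cdot\theta|\,ds.
\]
Hence $\int_D(\theta\cdot G)_+\,d\sigma\le\epsilon$, by~\eqref{eq:initial} and~\eqref{eq:L1}. Inequality~\eqref{eq:upper} now controls both $\tilde u_a$ and the negative part of $\theta\cdot G$, and we conclude that
\begin{equation}\label{eq:small}
\int_D\bigl(\tilde u_a(\theta)+|\theta\cdot G|\bigr)\,d\sigma\le\epsilon.
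\end{equation}

Part C) We pass to a uniform bound on $Q$. For large $t$, the set $P^\tau$ contains a fixed neighborhood of $Q$. The subgradients of a convex function are locally bounded by its $L^1$ norm, so
\[
\sup_Q|G(a,\cdot)-g_a|\le C\int_{P^\tau}\tilde u_a\,d\theta.
\]
Since $Q$ has positive volume, $|g_a|\le C\int_Q|\theta\cdot g_a|\,d\theta$. Combining these two bounds gives
\[
\sup_Q|G(a,\cdot)|\le C\int_{P^\tau}\bigl(\tilde u_a+|\theta\cdot G|\bigr)\,d\theta.
\]
Integrate over $a\in F_0$, and use~\eqref{eq:small} and the second bound in~\eqref{eq:tangential}.
\end{proof}

\subsection{Blow-Up at Vertices and Along Faces}\label{sec:main}

We can now prove the main result.

\begin{theorem}\label{thm:vertex}
Assume Hypothesis~\ref{hyp:main}. Let $x_0$ be a vertex of $\Omega$ at which $f_\mu$ is continuous, and let $z$ be the distinguished normal at $x_0$. Then
\[
T(x)=\Bigl(n\log\frac1{|x-x_0|}\Bigr)^{1/p}\bigl(z+o(1)\bigr)\qquad\text{as }x\to x_0\text{ nontangentially}.
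\]
Under Hypothesis~\ref{hyp:rate}, the term $o(1)$ is $O\bigl((\log(1/|x-x_0|))^{-\gamma}\bigr)$ for some $\gamma>0$.
\end{theorem}

\begin{proof}
Write $x=x_0-e^{-t}\theta$ with $|\theta|=1$. If $\dist(x,\partial\Omega)\ge c|x-x_0|$, then $\theta$ lies in the compact set of unit vectors of $N^*$ at distance at least $c$ from $\partial N^*$. Apply Proposition~\ref{prop:main} in case (V).
\end{proof}

\begin{theorem}\label{thm:face}
Assume Hypothesis~\ref{hyp:main}. Let $\Omega$ be a polytope, and let $F$ be a face of codimension $m\in\{1,\dots,n-1\}$ with distinguished normal $z$.
\begin{enumerate}
\item If $f_\mu$ is continuous at every point of $F$, then for every compact $Q\subset N^*$,
\[
\sup_{\theta\in Q}\left|\frac{T(a-r\theta)}{(m\log(1/r))^{1/p}}-z\right|\longrightarrow0\qquad\text{as }r\to0,
\]
in $L^1_{\mathrm{loc}}(\relint F)$ as a function of $a$.
\item Under Hypothesis~\ref{hyp:rate}, for almost every $a\in F$,
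\[
T(x)=\Bigl(m\log\frac1{|x-a|}\Bigr)^{1/p}\bigl(z+o(1)\bigr)\qquad\text{as }x\to a\text{ nontangentially}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (1) is Proposition~\ref{prop:main} in case (F).

For (2), let $t_j=e^{\sqrt j}$. Then $\sum_jt_j^{-\gamma}<\infty$ for every $\gamma>0$, so the bounds in Proposition~\ref{prop:main} are summable along $t_j$. Exhaust $\relint F$ and $N^*$ by countably many compact sets. For almost every $a\in\relint F$, we obtain $T(a-e^{-t_j}\theta)/\Lambda(t_j)\to z$ for all $\theta\in N^*$.

Fix such an $a$. The function $s\mapsto\theta\cdot T(a-e^{-s}\theta)$ is nondecreasing, and $\Lambda(t_{j+1})/\Lambda(t_j)\to1$. Hence $\theta\cdot T(a-e^{-s}\theta)/\Lambda(s)\to z\cdot\theta$ as $s\to\infty$. By the continuity of $\phi$ on $\Omega$,
\[
\phi(a)-\phi(a-e^{-t}\theta)=\int_t^\infty e^{-s}\,\theta\cdot T(a-e^{-s}\theta)\,ds=(z\cdot\theta+o(1))\,e^{-t}\Lambda(t).
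\]
Near $a$, the set $\Omega$ is a cylinder in the directions of $E^\perp$. Since $\phi$ is bounded and convex, it is uniformly Lipschitz in those directions near $a$. Thus the convex functions
\[
U_t(X)=\frac{\phi(a+e^{-t}X)-\phi(a)}{e^{-t}\Lambda(t)}
\]
converge pointwise to $z\cdot X$ on the open cone $E^\perp-N^*$. Their subgradients $T(a+e^{-t}X)/\Lambda(t)$ then converge to $z$ locally uniformly, see Rockafellar~\cite[Theorem 24.5]{rockafellar}. This is the nontangential limit.
\end{proof}

\begin{corollary}\label{cor:gaussian}
Let $\Omega$ be a rectangular domain with sides parallel to the axes, let $f_\mu$ be positive and H\"older continuous on $\Omega$, and let $\nu$ be Gaussian with invertible covariance $\Sigma$. Let $F$ be the intersection of the facets with outer normals $s_ie_i$, $i\in I$, where $s_i=\pm1$ and $I\ne\emptyset$. Let $w$ be the unique solution of
\begin{equation}\label{eq:scaling}
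w_j=0\quad(j\notin I),\qquad s_iw_i>0,\quad w_i(\Sigma^{-1}w)_i=1\quad(i\in I).
\end{equation}
Then $T(x)=\sqrt{2\log(1/|x-a|)}\,(w+o(1))$ as $x\to a$ nontangentially. This holds at the point $a$ if $F=\{a\}$ is a vertex, and at almost every $a\in F$ otherwise.
\end{corollary}

\begin{proof}
Here $p=2$, $\Vert y\Vert^2=\frac12y\cdot\Sigma^{-1}y$, $m=|I|$, and $|P_\xi|^{-1}=m!\prod_{i\in I}|\xi_i|$ on $\relint N$. By Lagrange multipliers, the numbers $z_i(\Sigma^{-1}z)_i$, $i\in I$, are equal. Their sum is $2$, so $w=\sqrt{m/2}\,z$ solves~\eqref{eq:scaling}. The solution is unique, since it is a critical point of the strictly convex function $\Vert w\Vert^2-\sum_{i\in I}\log|w_i|$ on $\relint N$. Now apply Theorems~\ref{thm:vertex} and~\ref{thm:face}.
\end{proof}

\begin{remark}\label{rmk:plane}
At a vertex, Equation~\eqref{eq:scaling} says that $\diag(w)\Sigma^{-1}\diag(w)$ has unit row sums, which is the scaling problem of Marshall and Olkin~\cite{MO}. In the plane, with standard deviations $\sigma_1,\sigma_2$ and correlation $\rho$, the solution is $w=\sqrt{1+s_1s_2\rho}\,(s_1\sigma_1,s_2\sigma_2)$.
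\end{remark}

\section{A Lower Bound for Cutoff Approximations on Domains with Corners}\label{sec:cutoff}

The method of~\cite{turnquist} restricts $\nu$ to a large ball or cube and renormalizes. Theorem~\ref{thm:vertex} locates the scale at which $T$ leaves the cutoff region near a corner. This limits the uniform accuracy, however the discarded mass is redistributed.

\begin{proposition}\label{prop:cutoff}
Let $x_0$ and $z$ be as in Theorem~\ref{thm:vertex}. Let $B$ be a convex body with $0\in\inter B$, and let $\Vert y\Vert_B=\inf\{s>0:y\in sB\}$. For each $R$, let $\phi_R$ be a Brenier potential from $\mu$ to an arbitrary probability measure on $RB$. Then, as $R\to\infty$,
\[
\inf_{c\in\R}\ \sup_{\inter\Omega}|\phi-\phi_R-c|\ge\exp\Bigl(-\frac{(1+o(1))R^p}{n\Vert z\Vert_B^p}\Bigr).
\]
\end{proposition}

\begin{proof}
Choose $\eta\in\R^n$ with $\eta\cdot y\le1$ on $B$ and $\eta\cdot z=\Vert z\Vert_B$. Fix a compact segment $Q\subset N^*$ parallel to $\eta$. Given $\delta>0$, define $t$ by $(nt)^{1/p}\Vert z\Vert_B=(1+2\delta)R$. For large $R$, Theorem~\ref{thm:vertex} gives $\eta\cdot T\ge(1+\delta)R$ on the segment $x_0-e^{-t}Q$. The subgradients of $\phi_R$ in $\inter\Omega$ lie in $RB$, so $\partial_\eta\phi_R\le R$ there. Hence $\phi-\phi_R$ varies by at least $c\delta Re^{-t}$ along the segment. Since $\delta$ is arbitrary, the claim follows.
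\end{proof}

\begin{remark}
Let $\varepsilon_R=1-\nu(RB)$ be the discarded mass, which controls the pointwise errors in the radial case of~\cite{turnquist}. Let $\mu$ be uniform on a square with sides parallel to the axes, let $B=[-1,1]^2$, and let $\nu$ be Gaussian with unit variances and correlation $\rho$. Then $\varepsilon_R=e^{-(1+o(1))R^2/2}$. By Remark~\ref{rmk:plane}, the uniform error is at least $\varepsilon_R^{1/(1+|\rho|)+o(1)}$. It is therefore not $O(\varepsilon_R)$ for any $\rho\ne0$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For log-concave targets satisfying Hypothesis~\ref{hyp:main}, we have found the leading term of the optimal map at every vertex of a convex body at which the source density is continuous. The map follows the normal that cuts off the smallest cap. Only the tangent cone and the leading term of $V$ enter the answer. The same law holds in the mean along every face of a polytope, and at almost every point of the face under Hypothesis~\ref{hyp:rate}. The examples of Section~\ref{sec:explicit} show that it can fail for polynomial tails, for tangential approach, and for discontinuous source densities.

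We have not shown that the exceptional set in Theorem~\ref{thm:face}(2) is empty. We also do not know the best error exponent in Theorem~\ref{thm:vertex}, or when the bound in Proposition~\ref{prop:cutoff} is attained.

\end{document}
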